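\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\IS}{\mathtt{I}}
\newcommand{\MO}{\mathtt{M}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Inventory Lets a Marketplace Operator Discipline\\ Sellers Whose Costs It Does Not Know}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A marketplace operator can push down a third-party seller's price by stocking the same product. \citet{ding} showed this for a known seller cost and a single operator price. We let the cost be private and let the operator commit to a rule for releasing its stock. For smooth log-concave demand, we give an exact formula for the least inventory that keeps every seller type below a smooth increasing price target. No randomized or multi-period mechanism without transfers or price controls needs less. If demand is also concave, capping the markup of every type takes at most twice the inventory needed for the lowest-cost type alone. If it is also convex, deterministic price controls save none of this inventory. We then show that, at a given inventory, the operator's Bayesian problem is a concave program under every prior, provided that its gross benefit is strictly concave in price and its stock is not so large that it favors high prices. With linear demand, a referral fee of at most one half, and a smooth nonincreasing cost density that is positive up to the choke price, the solution is a ladder of prices. The markup guarantee extends to any number of Cournot sellers, with an exact formula for the smallest ladder.
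\end{abstract}

\section{Introduction}

Large marketplaces often sell the same goods as the sellers they host. \citet{ding} identified a use for this dual role. The operator posts a low price and backs it with inventory. The seller can then match that price, or wait for the operator to sell out and serve the customers who remain. If the inventory reaches a threshold, the seller matches. The threshold can be a small fraction of the market, and the inventory is never sold. Entry is thus proposed as a gentler alternative to a price cap.

This argument requires the operator to know the seller's cost, because the threshold makes the seller exactly indifferent. But when the cost is known, a price cap reaches the same price and uses no inventory. Caps are blunt because costs are \emph{unknown}: a low cap drives out a high-cost seller, and a high cap does not restrain a low-cost one. Whether entry can replace regulation must therefore be decided under private information.

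We study a Stackelberg game in which the seller's cost is private. The operator buys inventory and commits to how much of it to release at each price the seller might post. It cannot pay or fine the seller, and the referral fee is fixed. Demand is known, smooth and log-concave. We address three questions.

\begin{enumerate}
\item \textbf{How much inventory does competitive pricing take when the cost is unknown?} Theorem~\ref{thm:inventory} gives the \emph{exact amount} for every smooth increasing price target above cost. The lower bound allows communication, randomization, repeated interaction and any rationing rule. When the target markup is nondecreasing in cost, a ladder of posted prices attains it. For a constant markup, Theorem~\ref{thm:cournot} finds the smallest ladder against any number of Cournot sellers with unequal costs.

\item \textbf{How should the operator use its inventory?} Fix the inventory, and suppose that the operator's gross benefit is strictly concave in price and that its stock does not make it favor high prices (Assumption~\ref{as:operator}). Its problem is then \emph{a concave program for every prior}, including priors with atoms or several modes (Theorem~\ref{thm:program}). For linear demand, a fee of at most one half and a class of smooth priors that includes the uniform prior, we solve the program. A ladder is optimal and a single price is not (Theorem~\ref{thm:ladder}).

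\item \textbf{What can consumers be promised, and would price controls help?} The operator can guarantee a price of at most cost plus $\mu$, for any $\mu>0$, without learning the cost. For concave demand, ignorance of the cost \emph{at most doubles} the inventory needed against the lowest-cost type (Proposition~\ref{prop:factor}). For convex demand, deterministic price controls \emph{save no inventory} (Proposition~\ref{prop:controls}). Both conclusions hold for linear demand.
\end{enumerate}

\subsection{Related literature}

\paragraph{Competition as regulation.}
Our starting point is \citet{ding}, whose inventory threshold is the case of Theorem~\ref{thm:inventory} with one type and linear demand. The comparison between matching a small rival and accommodating it goes back to \citet{gelman}. \citet{harris} observed that a public firm can discipline an industry by committing to make up any shortfall from the efficient output. See also \citet{cremer} and, for uncertain costs, \citet{garvie}. We ask how much stock such a commitment needs and how a limited stock is best used. \citet{mekonnen} studies a monopolist with known cost facing a free, rationed public option.

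\paragraph{Regulation under private information.}
\citet{baron} allow transfers, and \citet{guo} give a prior-free treatment. \citet{amador} allow price restrictions without transfers, and \citet{zou} studies restrictions on capacity. The closest screening model is that of \citet{wei}, in which taxes push the firm's demand below market demand. Their optimal policy pools types at a benchmark price and penalizes higher prices progressively, a pattern that reappears in Theorem~\ref{thm:ladder}. Our problem differs in two ways. The penalty is limited by the stock, which gives the seller a type-dependent outside option \citep{jullien}. Also, the demand taken from the seller is served by the operator. The objective then depends on the ratio of the seller's profit to its quantity, and need not be concave in these usual variables.

\paragraph{Techniques.}
We use the standard envelope argument, the logarithmic substitution of geometric programming \citep{duffin}, and the idea of imposing incentive constraints in one direction only \citep{moore}. The lower bound for several sellers uses the ordinal potential of the Cournot game \citep{monderer}.

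\paragraph{Marketplaces.}
\citet{hagiu} and \citet{anderson} ask whether platforms should be allowed to sell on their own marketplaces. \citet{kang} study a platform that competes with privately informed fringe producers and screens them through input contracts. Our operator screens a seller with market power through inventory alone.

\section{Model}\label{sec:model}

A marketplace operator ($\MO$) and an independent seller ($\IS$) sell perfect substitutes. As in \citet{ding}, $\IS$ pays $\MO$ a fraction $\alpha\in[0,1)$ of its revenue, $\MO$ gains $k>0$ from every unit sold on the marketplace, and unsold units are worthless. We also let $\MO$ put weight $\beta\in[0,1]$ on consumer surplus, an extension that they suggest. Their objective has $\beta=0$.

\begin{assumption}[Log-concave demand]\label{as:demand}
Demand $Q$ is continuous and vanishes on $[\theta,\infty)$. On $[0,\theta)$ it is positive and continuously differentiable, $Q'<0$, and the hazard rate $\eta=-Q'/Q$ is nondecreasing.
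\end{assumption}

This assumption holds throughout. \emph{Linear demand} means $Q(p)=\theta-p$ on $[0,\theta]$. Write $\kappa=1-\alpha$ and $\CS(p)=\int_p^\theta Q(t)\,dt$. A seller with unit cost $c_{\IS}$ has break-even price $c=c_{\IS}/\kappa$. We call $c$ its \emph{type}, or simply its cost. Types lie in $[a,b]\subseteq[0,\theta]$, where $a<\theta$.

\begin{tcolorbox}[colback=white,colframe=gray,title=The game with a private cost]
\begin{enumerate}[noitemsep]
\item $\MO$ buys $K\ge0$ units at unit cost $c_{\MO}$ and commits to a \emph{schedule} $s:[0,\theta]\to[0,K]$ with $s\le Q$.
\item $\IS$ observes $s$ and its own type $c$. It posts a price $p\in[0,\theta]$ and stocks $x=Q(p)-s(p)$.
\item $\MO$ sells $s(p)$ units and $\IS$ sells $x$ units, both at price $p$. Utilities are
\begin{align*}
u_{\IS}&=\kappa(p-c)x,\\
u_{\MO}&=(p+k)s(p)+(\alpha p+k)x+\beta\,\CS(p)-c_{\MO}K=V(p)-\kappa px-c_{\MO}K,
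\end{align*}
where $V(p)=(p+k)Q(p)+\beta\,\CS(p)$ is $\MO$'s \emph{gross benefit}.
\end{enumerate}
\end{tcolorbox}

A seller with a positive margin wants to meet its demand exactly, so we have built this choice into the game. The seller abstains by choosing a price at which $x=0$, such as $\theta$. An \emph{outcome} is a schedule together with a best response $p(c)$ for every type. Thus $\MO$ resolves the seller's ties, as is usual in Stackelberg games.

\emph{Ladders.} A schedule is a \emph{ladder} if $s=\min(S,Q)$ for a nondecreasing, left-continuous $S:[0,\theta]\to[0,K]$. A ladder can be run without reacting to the seller. If $\MO$ lists $S(p)$ units at prices below $p$, then under intensity rationing the seller faces demand $Q(p)-s(p)$. The strategy $(p_{\MO},q_{\MO})$ of \citet{ding} is the single-price ladder $S(p)=q_{\MO}\mathbf 1\{p>p_{\MO}\}$.

In their game $\MO$ collects its listed price, whereas in ours it matches the seller's price. The seller's incentives are the same either way. The difference matters only for $\MO$'s utility in Section~\ref{sec:equilibrium}, and only when $\beta<1$.

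\section{The Inventory Needed for Competitive Pricing}

This section uses no prior and does not involve $\MO$'s utility.

\subsection{Preliminaries}

For $c<\theta$, let $p^\star(c)$ be the \emph{sole-seller price}, the unique maximizer of $(p-c)Q(p)$.

\begin{definition}
A \emph{target} is a continuously differentiable function $\tau$ on $[a,b]$ with $\tau'>0$, $\tau(c)>c$ and $\tau(a)<\theta$. If $a=b$, it is a single price in $(a,\theta)$.
\end{definition}

For the lower bound we give $\MO$ many more options than schedules.

\begin{definition}
A \emph{mechanism with inventory $K$} runs over periods $t=1,2,\dots$ with weights $\omega_t\ge0$ that sum to one. The seller's type stays fixed. In each period the parties may exchange messages, and $\IS$ freely chooses $p_t\in[0,\theta]$ and a stock $q_t\in[0,Q(0)]$. $\MO$ commits to any random, history-dependent rule for which the seller's sales $x_t\ge0$ satisfy
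\[
\min\{q_t,\,Q(p_t)-K\}\le x_t\le\min\{q_t,\,Q(p_t)\}.
\]
The seller maximizes $\E\sum_t\omega_t(p_tx_t-cq_t)$, and $\Pi(c)$ denotes the optimal value. The mechanism \emph{meets} $\tau$ if every type $c$ has an optimal strategy that almost surely makes no sale above $\tau(c)$.
\end{definition}

The displayed bounds say only that $\MO$ can take at most $K$ customers from the seller in a period. They hold under every rationing rule. The next lemma says that low markups force profit to fall quickly with cost.

\begin{lemma}[Profit decay]\label{lem:decay}
If a mechanism meets $\tau$, then $\Pi$ is convex and Lipschitz, and
\[
\Pi'(c)\le-\frac{\Pi(c)}{\tau(c)-c}\qquad\text{for almost every }c.
\]
\end{lemma}

Profit cannot start above what market demand allows. It also cannot fall below what the seller earns by waiting for $\MO$ to sell out. The inventory must leave enough room between these two bounds.

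\subsection{The inventory formula}

For $p\in[\tau(a),\theta]$, define
\[
\gamma(p)=\max\{c\in[a,b]:\tau(c)\le p\},\qquad H(p)=\int_{\tau(a)}^p\frac{dt}{t-\gamma(t)}.
\]

\begin{theorem}[Minimal inventory]\label{thm:inventory}
Under Assumption~\ref{as:demand}, let $\tau$ be a target and let
\begin{equation}\label{eq:Kstar}
K^*(\tau)=\max_{\tau(a)\le p_1\le p_2\le\theta}\Big[Q(p_2)-Q(p_1)e^{H(p_1)-H(p_2)}\Big].
\end{equation}
\begin{enumerate}[(a),noitemsep]
\item Some schedule with inventory $K^*(\tau)$ meets $\tau$.
\item No mechanism with less inventory meets $\tau$.
\item If $\tau(c)-c$ is nondecreasing, the schedule can be taken to be a ladder, and the maximum is attained with $p_1=\tau(a)$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:inventory}. With linear demand, $a=b$ and $\tau=p_{\MO}<p^\star(a)$, formula \eqref{eq:Kstar} becomes $\theta-a-2\sqrt{(p_{\MO}-a)(\theta-p_{\MO})}$. This is the threshold $q^\dagger$ of \citet{ding}.

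\begin{remark}[A uniform price cut]\label{rem:cut}
Let demand be linear and let $\tau=p^\star-\delta$, with $0<2\delta<\theta-b$. Then
\[
K^*(\tau)=\theta-b-(\theta-b-2\delta)\sqrt{\frac{\theta-a+2\delta}{\theta-a-2\delta}}=\frac{2(b-a)}{\theta-a}\,\delta+O(\delta^2).
\]
Uncertainty therefore turns a quadratic inventory requirement into a linear one. A single price needs at least $\min\{2\delta,(b-a)^2/(2(\theta-b))\}$. When $b-a=\sqrt\delta$, this is of order $\delta$ while $K^*$ is of order $\delta^{3/2}$. So a single price can be worse by an unbounded factor.
\end{remark}

\section{How Should the Marketplace Operator Use Its Inventory?}\label{sec:equilibrium}

Now let the type have distribution $F$, and fix $K\in(0,Q(a))$. Define $\bar p$ by $Q(\bar p)=K$, and let $C=\{c\in[a,b]:c<\bar p\}$. A type in $C$ can always secure the \emph{waiting profit}
\[
\Pi^W(c)=\max_{c\le p\le\bar p}\,(p-c)(Q(p)-K)>0.
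\]
The maximizer $p^W(c)$ is unique, because $Q-K$ is log-concave where it is positive.

\begin{assumption}[The operator favors low prices]\label{as:operator}
$V$ is strictly concave on $[0,\theta]$, and $(1-\beta)K\le(k+\alpha a)|Q'(p)|$ for all $p\in[a,\bar p)$.
\end{assumption}

The first condition holds whenever $Q$ is concave. The second rules out an operator that holds so much stock that it wants to raise the price above $p^W$. It is automatic when $\beta=1$. For linear demand and $\beta=0$, it says that $K\le k+\alpha a$.

We describe an outcome by the seller's price $p(c)$ and its log profit $u(c)=\log\Pi(c)$, where $\Pi=(p-c)x$.

\begin{tcolorbox}[colback=white,colframe=gray]
\emph{$\MO$'s program.} Over functions $p,u:C\to\R$, maximize
\[
J(p,u)=\int_C\Big[V(p(c))-\kappa\,e^{u(c)}\frac{p(c)}{p(c)-c}\Big]dF(c)
\]
subject to the following constraints.
\begin{enumerate}[(i),noitemsep]
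\item $p$ is nondecreasing and $c<p(c)<\theta$.
\item $u(c)-u(c')\ge\int_c^{c'}\frac{dt}{p(t)-t}$ whenever $c<c'$.
\item $\log\Pi^W(c)\le u(c)\le\log(p(c)-c)+\log Q(p(c))$.
\end{enumerate}
\end{tcolorbox}

Incentive compatibility requires equality in (ii). The inequality makes the feasible set convex, and the main step of the proof shows that this relaxation gains $\MO$ nothing.

\begin{theorem}[Equilibrium under an arbitrary prior]\label{thm:program}
Fix $K\in(0,Q(a))$ and let Assumptions~\ref{as:demand} and~\ref{as:operator} hold. For every distribution $F$ on $[a,b]$:
\begin{enumerate}[(a),noitemsep]
\item The feasible set is convex, $J$ is concave, and the maximum is attained. The maximizing price function is unique up to $F$-null sets.
\item An optimal outcome with inventory $K$ exists, and it gives $\MO$ expected utility
\[
\max J+V(\bar p)\Pr(c\ge\bar p)-c_{\MO}K.
\]
In every optimal outcome, $F$-almost every type in $C$ charges the maximizing price.
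\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:program}, also constructs the schedule from a solution of the program. For linear demand we can describe the solution. Write $v(p)=-V'(p)=(2-\beta)p+k-(1-\beta)\theta$.

\begin{theorem}[The optimal ladder]\label{thm:ladder}
Let demand be linear, $\alpha\le1/2$, $0<K<\theta-a$ and $(1-\beta)K<k+\alpha a$. Let $b=\theta$, and let $F$ have a positive, continuously differentiable density $f$ on $[a,\theta]$ with $(\theta-c)^2f(c)$ nonincreasing. Then a ladder is optimal among all schedules with inventory $K$. The resulting price is continuous in $c$ and is strictly below $p^\star(c)$ for all $c<\theta$. There are cutoffs $a\le c_1<c_2<\theta-K$ at which the seller's behavior changes:
\begin{enumerate}[noitemsep]
\item \textsc{Compete.} Types in $[a,c_1)$ charge a common price, and $\MO$ sells nothing. This interval is nonempty when $K$ is small enough.
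\item \textsc{Share.} On $[c_1,c_2)$, the price and $\MO$'s sales increase strictly, $p(c)<p^W(c)$, and for some constant $\nu\ge0$,
\begin{equation}\label{eq:foc}
v(p(c))\,(p(c)-c)^2=\kappa c\,\Pi(c)+\frac{\nu+\kappa\int_a^c p(t)x(t)\,dF(t)}{f(c)}.
\end{equation}
\item \textsc{Wait.} Types in $[c_2,\theta-K)$ charge $p^W(c)=(\theta+c-K)/2$, and $\MO$ sells out.
\item \textsc{Abstain.} Higher types sell nothing, and $\MO$ sells out at price $\theta-K$.
\end{enumerate}
In particular, no single-price ladder is optimal.
\end{theorem}

Three of these responses appear in \citet{ding}. In the new one, \textsc{Share}, the seller lets $\MO$ sell its cheaper units and undercuts the rest. Private information also changes the decision to enter.

\begin{proposition}[Entry]\label{prop:entry}
Let demand be linear. If the cost is known ($a=b$), then for every $c_{\MO}$ the operator strictly prefers some $K>0$ to $K=0$. If instead $F$ has a continuously differentiable density on $[a,\theta]$, then $K=0$ is the unique optimal inventory for all sufficiently large $c_{\MO}$.
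\end{proposition}

The first statement explains why the phase diagram of \citet{ding} has no region in which the operator stays out. The second shows that this feature relies on a known cost. Theorem~\ref{thm:ladder} and Proposition~\ref{prop:entry} are proved in Appendix~\ref{app:ladder}.

\section{Implications for Consumers}\label{sec:consumers}

A natural promise to consumers is \emph{cost-plus pricing}, $\tau(c)=c+\mu$. Under it, everyone who values the good above $c+\mu$ is served and pays at most $c+\mu$. Let $b=\theta$, so that $\MO$ knows only a lower bound on the cost, and let $0<\mu<p^\star(a)-a$. By Theorem~\ref{thm:inventory}, the promise takes
\[
K_\mu=\max_{a+\mu\le p\le\theta}\Big[Q(p)-Q(a+\mu)e^{-(p-a-\mu)/\mu}\Big]>0
\]
units, and a ladder keeps it. An operator who knew the cost to be $a$ would need
\[
q^\dagger_\mu=\max_{a+\mu\le p\le\theta}\Big[Q(p)-Q(a+\mu)\frac{\mu}{p-a}\Big].
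\]

\begin{proposition}[The inventory cost of ignorance]\label{prop:factor}
If $Q^{1/r}$ is concave on $[0,\theta]$ for some $r\ge1$, then $q^\dagger_\mu\le K_\mu\le(r+1)\,q^\dagger_\mu$. For each $r\ge1$, the factor $r+1$ is best possible.
\end{proposition}

For linear demand, with $A=\theta-a-\mu$, we get $K_\mu=A-\mu-\mu\log(A/\mu)$ and $q^\dagger_\mu=(\sqrt A-\sqrt\mu)^2$. Take $\theta=10$ and $a=1$, so that the largest monopoly markup is $4.5$. Cutting it to $3$ takes $0.51$ units when the cost is known. With $0.92$ units, every type charges a markup of at most $3$.

Next, suppose that $\MO$ can also forbid prices, so that the seller loses the option to wait and can only exit. A \emph{controlled outcome} with inventory $K$ assigns each type a pair $(p(c),x(c))\in[0,\theta]\times[0,\infty)$ with $Q(p(c))-K\le x(c)\le Q(p(c))$. We require only that no type makes a loss or prefers another type's pair. This covers price caps and all other deterministic price restrictions, combined with any schedule.

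\begin{proposition}[Price controls save no inventory]\label{prop:controls}
Suppose that $Q$ satisfies Assumption~\ref{as:demand} and is convex. Every controlled outcome with $p(c)\le c+\mu$ for all $c\in[a,\theta]$ has $K\ge K_\mu$.
\end{proposition}

For such demand, price controls alone cannot keep the promise, and an operator with enough stock to keep it does not need them. Both propositions are proved in Appendix~\ref{app:consumers}.

\section{Robustness to Several Sellers}

Suppose that $n$ sellers have types $c_1,\dots,c_n\in[a,\theta]$, known to one another but not to $\MO$. Here we use Cournot competition in place of the price--quantity game. After $\MO$ posts a ladder $S$, the sellers simultaneously choose quantities $x_i\in[0,Q(0)]$. With total $X$, the price is
\[
P_S(X)=\max\{p\in[0,\theta]:Q(p)-S(p)\ge X\},
\]
or zero if this set is empty. The ladder \emph{guarantees markup $\mu$} if, for every type profile, a pure equilibrium exists and every pure equilibrium has price at most $\frac1n\sum_ic_i+\mu$.

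\begin{theorem}[Cournot sellers]\label{thm:cournot}
Under Assumption~\ref{as:demand}, let $n\ge1$ and $0<\mu<\theta-a$. The least inventory of a ladder that guarantees markup $\mu$ is
\[
K_{\mu,n}=\max_{a+\mu\le p\le\theta}\Big[Q(p)-Q(a+\mu)e^{-(p-a-\mu)/(n\mu)}\Big].
\]
\end{theorem}

One stock disciplines all the sellers at once, and the amount needed is nonincreasing in $n$. The proof is in Appendix~\ref{app:cournot}.

\section{Conclusion}

An operator can use inventory to restrain prices without knowing the seller's cost. We found the exact stock this takes under log-concave demand. We also reduced the best use of a given stock to a concave program, for operators that favor low prices.

\paragraph{Future directions.}
\emph{(1) Large stocks.} Theorem~\ref{thm:program} does not cover an operator that violates Assumption~\ref{as:operator} and may want to support high prices. It also leaves the choice of $K$ as a separate one-dimensional problem, which we have not shown to be concave.
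\emph{(2) Several price-setting sellers.} Theorem~\ref{thm:cournot} concerns pure Cournot equilibria. The game in which several sellers choose prices and quantities together remains open.
\emph{(3) Limited commitment.} Once its stock is paid for, the operator may be tempted to sell units that it promised to hold back. It would be useful to know which ladders a reputation can sustain.

\appendix
\section{Proofs}

We often use the following fact. If a decreasing function $R$ has a nondecreasing hazard rate and $Y\ge0$, then so does $R-Y$ where it is positive. Indeed, its hazard rate is that of $R$ multiplied by $R/(R-Y)$.

\subsection{Inventory proofs}\label{app:inventory}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Each strategy gives a payoff that is affine in $c$, with slope $-X=-\E\sum_t\omega_tq_t\in[-Q(0),0]$. So $\Pi$ is convex and Lipschitz. Wherever it is differentiable, $\Pi'(c)=-X$ for every optimal strategy of type $c$. For an optimal strategy that meets the target, $p_tx_t\le\tau(c)q_t$, and hence $\Pi(c)\le(\tau(c)-c)X$.
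\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inventory}]
Write $h(p)=H'(p)=1/(p-\gamma(p))$, which is continuous.

\emph{Part (a).} We first show that a schedule meets $\tau$ if its residual demand $R=Q-s$ is continuous and $Re^H$ is nonincreasing on $[\tau(a),\theta]$. Let $p>\tau(c)$. Since $\gamma\ge c$ on $[\tau(c),p]$,
\[
R(p)\le R(\tau(c))\exp\Big(-\int_{\tau(c)}^p\frac{dt}{t-c}\Big)=R(\tau(c))\,\frac{\tau(c)-c}{p-c}.
\]
So $p$ is no better than $\tau(c)$ for type $c$, whose lowest best response is therefore at most $\tau(c)$.

Now take $R=Q$ below $\tau(a)$, and $R(p)=\min_{\tau(a)\le t\le p}Q(t)e^{H(t)-H(p)}$ from $\tau(a)$ on. This $R$ is nonnegative and has the two properties above. Also $0\le Q-R\le K^*(\tau)$.

\emph{Part (b).} We may assume that $K^*(\tau)>0$. Let $p_1<p_2$ attain the maximum in \eqref{eq:Kstar}, and put $c_i=\gamma(p_i)$. Since $p_1$ minimizes $Qe^H$ on $[\tau(a),p_2]$, the right derivative there is nonnegative. That is, $\eta(p_1)\le1/(p_1-c_1)$. By log-concavity, $(p-c_1)Q(p)$ is nondecreasing on $[c_1,p_1]$. Type $c_1$ sells only at prices up to $\tau(c_1)\le p_1$, so
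\[
\Pi(c_1)\le(p_1-c_1)Q(p_1).
\]
The function $p\mapsto\Pi(\gamma(p))e^{H(p)}/(p-\gamma(p))$ is Lipschitz, and it is constant above $\tau(b)$. Below $\tau(b)$ we have $p=\tau(\gamma(p))$, and by Lemma~\ref{lem:decay} its derivative is almost everywhere
\[
\frac{\gamma'e^H}{p-\gamma}\Big[\Pi'(\gamma)+\frac{\Pi(\gamma)}{p-\gamma}\Big]\le0.
\]
Hence $\Pi(c_2)\le(p_2-c_2)Q(p_1)e^{H(p_1)-H(p_2)}$. But type $c_2$ can post $p_2$ and stock $(Q(p_2)-K)_+$ in every period, so $\Pi(c_2)\ge(p_2-c_2)(Q(p_2)-K)$. Together these give $K\ge K^*(\tau)$.

\emph{Part (c).} Here $h$ is nonincreasing. If $h\le\eta$ at $\tau(a)$, then $Qe^H$ is nonincreasing, $K^*(\tau)=0$, and the empty ladder works.

Otherwise let $d=Q-Q(\tau(a))e^{-H}$. Then $d(\tau(a))=0$, $d'(\tau(a))>0$ and $d(\theta)<0$, so $d'$ has a first zero $p^\dagger\in(\tau(a),\theta)$. Define
\begin{equation}\label{eq:ladder}
S(p)=0\quad\text{for }p\le\tau(a),\qquad S(p)=d(\min\{p,p^\dagger\})\quad\text{for }p\ge\tau(a).
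\end{equation}
This is a continuous ladder. On $[\tau(a),p^\dagger]$ the residual demand has hazard rate $h$. After $p^\dagger$ it is $(Q-d(p^\dagger))_+$, whose hazard rate starts at $h(p^\dagger)$ and is nondecreasing, so it is at least $h$. Thus $Re^H$ is nonincreasing and the ladder meets $\tau$. Its inventory is $d(p^\dagger)\le K^*(\tau)$, and part (b) gives equality.
\end{proof}

\noindent\emph{Calculation for Remark~\ref{rem:cut}.}
Here $h(p)=1/(\theta-p-2\delta)$ up to $\tau(b)$, and $h(p)=1/(p-b)$ afterwards. So $Qe^H$ rises and then falls, and we may take $p_1=\tau(a)$. The bracket in \eqref{eq:Kstar} increases in $p_2$ up to $\tau(b)$. Beyond that it equals
\[
\theta-p_2-\frac{(\theta-b-2\delta)^2}{4(p_2-b)}\cdot\frac{\theta-a+2\delta}{\theta-a-2\delta},
\]
and maximizing over $p_2$ gives the formula.

Now consider a single price $p_{\MO}$ with inventory $q$ that meets the target. If type $b$ waits, it charges $p^\star(b)-q/2$, so $q\ge2\delta$. If it abstains, $q\ge\theta-b>2\delta$. If it competes, then so does type $a$, and hence $p_{\MO}\le\tau(a)$. With $D=p^\star(b)-p_{\MO}\ge(b-a)/2$, the one-type threshold gives $q\ge\theta-b-\sqrt{(\theta-b)^2-4D^2}\ge2D^2/(\theta-b)$.

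\subsection{Equilibrium proofs}\label{app:program}

Write the integrand of $J$ as
\[
w(c,p,u)=V(p)-\kappa e^u-\kappa c\,e^{u-\log(p-c)}.
\]
Since $u-\log(p-c)$ is convex and $c\ge0$, the function $w$ is jointly concave in $(p,u)$ whenever $V$ is concave.

\begin{proof}[Proof of Theorem~\ref{thm:program}]
\emph{Step 1: the role of Assumption~\ref{as:operator}.} At $p=p^W(c)$, put $m=p-c$. The first-order condition gives $Q=K+m|Q'|$ and $\Pi^W=m^2|Q'|$. Since $V'=(1-\beta)Q-(p+k)|Q'|$,
\begin{equation}\label{eq:slope}
\partial_pw\big(c,p^W(c),\log\Pi^W(c)\big)=V'+\kappa c|Q'|=(1-\beta)K-(k+\alpha c+\beta m)|Q'|\le0.
\end{equation}
In particular $V'(p^W(a))\le0$, so $V$ is decreasing on $[\bar p,\theta]$.

\emph{Step 2: every outcome gives a feasible point.} For $c\in C$ we have $\Pi(c)\ge\Pi^W(c)>0$. So $x(c)>0$ and $c<p(c)<\theta$, and $u=\log\Pi$ satisfies (iii). For $c<c'$, adding the two incentive constraints gives $x(c)\ge x(c')$. If $p(c)>p(c')$, type $c'$ would then strictly prefer $p(c)$. So (i) holds. The function $\Pi$ is convex and Lipschitz with $\Pi'=-x$ almost everywhere. Hence $u$ is locally Lipschitz with $u'=-1/(p-c)$, and (ii) holds with equality. The types in $C$ contribute exactly $J(p,u)$ to $\MO$'s utility.

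A type $c\ge\bar p$ either sells a positive amount, in which case $p(c)\ge c$, or sells nothing, in which case $Q(p(c))\le K$. Either way $p(c)\ge\bar p$, and this type contributes at most $V(\bar p)$. So the value stated in (b) is an upper bound.

\emph{Step 3: repairing a feasible point.} Let $(p,u)$ be feasible. On $C$, define
\[
E(c)=\exp\Big(-\int_a^c\frac{dt}{p(t)-t}\Big),\qquad N(c)=\sup_{t\in C,\ t\ge c}\frac{\Pi^W(t)}{E(t)},\qquad \tilde\Pi(c)=N(c)E(c).
\]
By (ii), $E$ is positive and continuous. By (ii) and (iii), $\Pi^W\le\tilde\Pi\le e^u$. Call $c$ \emph{reset} if $\tilde\Pi(c)=\Pi^W(c)$ and $p(c)\ge p^W(c)$. Put $\tilde p(c)=p^W(c)$ for reset types and $\tilde p(c)=p(c)$ for all others. Let $\tilde x=\tilde\Pi/(\tilde p-c)$. We check four properties.

First, $Q(\tilde p)-K\le\tilde x\le Q(\tilde p)$. The lower bound follows from $\tilde\Pi\ge\Pi^W$, and it is an equality for reset types. For the other types, the upper bound follows from $\tilde\Pi\le e^u$ and (iii).

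Second, $\tilde p<\bar p$. If $p(c)\ge\bar p$, then $p(t)>p^W(t)$ for all $t\ge c$. Since $(\log\Pi^W)'(t)=-1/(p^W(t)-t)$, the ratio $\Pi^W/E$ decreases from $c$ on. So $c$ is reset.

Third, $w(c,\tilde p,\log\tilde\Pi)\ge w(c,p,u)$. Lowering $u$ to $\log\tilde\Pi$ raises $w$. For a reset type, lowering $p$ to $p^W$ raises it further, by \eqref{eq:slope} and concavity.

Fourth, no type in $C$ prefers another's pair. Fix $c$ and let $\ell(t)=(\tilde p(c)-t)\tilde x(c)$. We must show that $\ell(t)\le\tilde\Pi(t)$ for all $t\in C$. If $c$ is reset, then $\ell$ is a tangent to the convex function $\Pi^W$, so $\ell\le\Pi^W\le\tilde\Pi$. Suppose that $c$ is not reset. Because $p$ is nondecreasing, comparing the integrand in $E$ with the one for the constant price $p(c)$ gives
\[
E(t)\ge E(c)\,\frac{p(c)-t}{p(c)-c}\qquad\text{for all }t\in C.
\]
Thus $\ell\le N(c)E$, which settles every $t$ with $N(t)\ge N(c)$. If $N(t)<N(c)$, then $t>c$ and the supremum defining $N(c)$ is attained at some $c'\in[c,t)$.
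\begin{itemize}[noitemsep]
\item If $c'=c$, then $\tilde\Pi(c)=\Pi^W(c)$, and so $p(c)<p^W(c)$. The line $\ell$ meets $\Pi^W$ at $c$ and falls faster than the tangent there. Hence $\ell(t)\le\Pi^W(t)$.
\item If $c'>c$, the convex function $\Pi^W-\ell$ is nonpositive at $c$. It is nonnegative at $c'$, because $\Pi^W(c')=N(c)E(c')$. Hence it is nonnegative at $t$.
\end{itemize}
In both cases $\ell(t)\le\tilde\Pi(t)$.

\emph{Step 4: the schedule.} Set $s(\tilde p(c))=Q(\tilde p(c))-\tilde x(c)$ for $c\in C$, and $s=\min(K,Q)$ at all other prices. This is well defined, because by the fourth property two types with the same price have the same quantity. By the first property, it is a schedule with inventory $K$. A type $c\in C$ earns at most $\Pi^W(c)$ at a price outside the range of $\tilde p$, so $\tilde p(c)$ is a best response. By the second property, the seller has positive demand only below $\bar p$. So types $c\ge\bar p$ are willing to abstain at $\bar p$. By the third property, this outcome gives $\MO$ at least $J(p,u)+V(\bar p)\Pr(c\ge\bar p)-c_{\MO}K$.

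\emph{Step 5: convexity, existence and uniqueness.} The feasible set is convex because $1/(p-t)$ is convex in $p$ and $\log(p-c)+\log Q(p)$ is concave. It is nonempty by Step 2, applied to $s=\min(K,Q)$.

Along a maximizing sequence, $p_j$ and $u_j$ are monotone and locally uniformly bounded. By Helly's selection theorem, a subsequence converges at every point of $C$. Constraint (iii) keeps $p_j(c)$ away from $c$ and $\theta$, so the limit satisfies (i) and (iii). It satisfies (ii) by Fatou's lemma. The integrands are uniformly bounded, since $0\le e^up/(p-c)\le pQ(p)$. So the limit is a maximizer.

If two maximizers had different prices on a set of positive $F$-measure, their average would be strictly better, because $V$ is strictly concave. This proves (a), and Steps 2 and 4 then give (b).
\end{proof}

\subsection{Optimal ladder and entry proofs}\label{app:ladder}

Demand is linear in this subsection. For a type $c$ with price $p$ and quantity $x$, write
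\[
m=p-c,\qquad \sigma=\theta-p-x,\qquad B=v(p)m-\kappa cx.
\]
Here $\sigma$ is the amount that $\MO$ sells. At $u=\log(mx)$ we have $\partial_pw=-B/m$ and $\partial_uw=-\kappa px$.

\begin{lemma}[Comparison]\label{lem:compare}
Let $F$ have a continuous density $f$. Let $(p,u)$ and $(\hat p,\hat u)$ come from two outcomes with positive profits on $[a,t]$. Let $\Delta$ denote the second minus the first, and let $m$, $x$ and $B$ refer to the first. For any continuous, piecewise continuously differentiable $\lambda\ge0$, put $g=\lambda/m^2-fB/m$. Then
\[
\int_a^t\Delta w\,dF\le\int_a^tg\,\Delta p\,dc+\lambda(a)\Delta u(a)+\int_a^t(\lambda'-\kappa pxf)\Delta u\,dc-\lambda(t)\Delta u(t).
\]
\end{lemma}

\begin{proof}
Concavity gives $\Delta w\le-(B/m)\Delta p-\kappa px\,\Delta u$. Both outcomes satisfy $u'=-1/(p-c)$, so convexity of $1/(p-c)$ gives $(\Delta u)'\le\Delta p/m^2$ almost everywhere. Add the nonnegative quantity $\int_a^t\lambda\,(\Delta p/m^2-(\Delta u)')\,dc$ and integrate by parts.
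\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
Here $\bar p=\theta-K$ and $v'=2-\beta\in[1,2]$.

\emph{Step 1: the differential equation.} The envelope condition $(mx)'=-x$ is equivalent to $x'=-xp'/m$. Along any path that satisfies it, differentiation gives
\begin{equation}\label{eq:identity}
(fmB)'-\kappa pxf=fm(2v+v'm)(p'-\psi),\qquad\text{where }\psi=\frac{2v+2\kappa x-Bf'/f}{2v+v'm}.
\end{equation}
We claim that
\begin{equation}\label{eq:half}
x\ge m>0,\quad\sigma\ge0,\quad B\ge0\quad\Longrightarrow\quad v\ge0\ \text{ and }\ \psi\ge\tfrac12,
\end{equation}
with $\psi>\frac12$ if also $\sigma>0$ and $B>0$. Indeed, $v\ge B/m\ge0$. The condition on $f$ says that $f'/f\le2/(\theta-c)$, and $\theta-c=m+x+\sigma\ge2m$. So $Bf'/f\le B/m\le v$, and the first inequality is strict if $\sigma,B>0$. Since $2\kappa\ge1$, the numerator of $\psi$ is at least $v+m\ge v+v'm/2$.

\emph{Step 2: a family of candidates.} For $z\in(a,\bar p)$, solve $p'=\psi$, $x'=-x\psi/m$ backwards from $c=z$, starting at the waiting pair $m=x=(\bar p-z)/2$. At the start $\sigma=K$ and
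\[
B=m\big(k+\alpha z+\beta m-(1-\beta)K\big)>0.
\]
Along the solution,
\[
(x-m)'=1-\psi\,(1+x/m),\qquad\sigma'=\psi\,(x/m-1).
\]
By \eqref{eq:half}, as long as $\sigma\ge0$ and $B\ge0$, we have $x>m$ and $\sigma'>0$ for $c<z$. Also $m,x\le\theta$ and $mx\ge\Pi^W(z)$. The solution therefore stays in a compact set near which the equation is continuous in $c$ and Lipschitz in $(p,x)$.

Stop at the first point $c_1=c_1(z)$ where $\sigma=0$ or $c=a$. Call $z$ \emph{admissible} if $B\ge0$ up to that point. For admissible $z$, keep $(p,x)$ constant on $[a,c_1]$. Define $\lambda=fmB$ on $[c_1,z]$, where \eqref{eq:identity} gives $\lambda'=\kappa pxf$, and extend $\lambda$ to $[a,c_1]$ by this same equation. With $g$ as in Lemma~\ref{lem:compare}, let
\[
\Psi(z)=\lambda(a)\Big(\frac1{m(a)}-\frac1{x(a)}\Big)+\int_a^{c_1}g\,dc.
\]
Suppose that $c_1>a$ and $x(a)\ge m(a)$. On $[a,c_1]$ we then have $x\ge m$, $\sigma=0$ and $B\ge B(c_1)\ge0$. So \eqref{eq:identity} with $p'=0$ gives $(m^2g)'=fm(2v+v'm)\psi>0$. As $g(c_1)=0$,
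\begin{equation}\label{eq:gneg}
g<0\quad\text{on }[a,c_1).
\end{equation}

\emph{Step 3: choosing $z$.} Call an admissible $z$ \emph{low} if $B>0$ on $[c_1,z]$, $x(a)>m(a)$ and $\Psi(z)>0$. Solutions depend continuously on $z$. So does $c_1(z)$, because $\sigma'>0$ at the stopping point. Hence the low points form an open set. Every $z$ close to $a$ is low, since then $c_1=a$ and $B>0$ throughout.

If $z$ is low, then $\lambda(a)>0$ by \eqref{eq:gneg}. Since $(px)'=cx'\le0$, this gives $\lambda(z)>\kappa p(z)x(z)F(z)$. As $z\to\bar p$, the left side is $O((\bar p-z)^2)$ and the right side is of order $\bar p-z$. So points close to $\bar p$ are not low. Let $c_2\in(a,\bar p)$ be the smallest point that is not low.

The point $c_2$ is admissible: if $B$ became negative before the stopping point, it would also do so for nearby low points. By continuity, its candidate has $x(a)\ge m(a)$, $\lambda(a)\ge0$ and $\Psi\ge0$. Note that $\lambda(a)>0$ implies $B>0$ on $[c_1,c_2]$, because $\lambda$ increases. There are two cases.
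\begin{itemize}[noitemsep]
\item If $c_1=a$, then $x(a)>m(a)$. Since $c_2$ is not low, $\lambda(a)=0$.
\item If $c_1>a$, then \eqref{eq:gneg} and $\Psi\ge0$ force $\lambda(a)>0$ and $x(a)>m(a)$. Since $c_2$ is not low, $\Psi=0$.
\end{itemize}
Extend this candidate to $[c_2,\bar p)$ by the waiting pair, with $\lambda=fmB>0$. There $p'=\frac12\le\psi$, so $\lambda'\le\kappa pxf$. Let the higher types abstain at $\bar p$.

\emph{Step 4: a ladder implements the candidate.} The price is continuous and nondecreasing, and it maps $C$ onto $[p(a),\bar p)$. Set $S(p(c))=\sigma(c)$, with $S=\sigma(a)$ below $p(a)$ and $S=K$ from $\bar p$ on. This is a continuous ladder. Since $x$ is nonincreasing and $(mx)'=-x$, no type in $C$ prefers another's price. Below $p(a)$ every type's profit increases with price, because $x(a)>m(a)$. From $\bar p$ on, the seller's demand is zero. So the candidate is an outcome.

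\emph{Step 5: optimality.} Apply Lemma~\ref{lem:compare} to the candidate and any other outcome with inventory $K$, taking $t\in(c_2,\bar p)$. We have $g=0$ above $c_1$ and $\lambda'=\kappa pxf$ below $c_2$. Above $c_2$ the candidate gives the seller $\Pi^W$, so $\Delta u\ge0$. Therefore
\[
\int_a^t\Delta w\,dF\le\int_a^{c_1}g\,\Delta p\,dc+\lambda(a)\Delta u(a).
\]
If $c_1=a$, the right side is zero. If $c_1>a$, the upper bound in (iii) binds at $a$, and its concavity gives $\Delta u(a)\le(1/m(a)-1/x(a))\Delta p(a)$. Since $\hat p$ is nondecreasing, $\Delta p\ge\Delta p(a)$ on $[a,c_1]$. By \eqref{eq:gneg}, the right side is at most $\Psi\,\Delta p(a)=0$. Now let $t\to\bar p$. Together with Step 2 of the proof of Theorem~\ref{thm:program}, this shows that the candidate is optimal.

\emph{Step 6: the remaining claims.} Equation \eqref{eq:foc} is $fmB=\lambda$, with $\nu=\lambda(a)$. On $[c_1,c_2]$ we have $p'\ge\frac12$, strictly near $c_2$, so $p<p^W$ on $[c_1,c_2)$. Every type in $C$ has $x\ge m$, and has either $x>m$ or $\sigma>0$. So $2m<\theta-c$, which means that $p<p^\star$. For the higher types, $\bar p\le c<p^\star(c)$.

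As $K\to0$, the bounds $mx\ge\Pi^W(a)$ and $m+x\le\theta-a$ at type $a$ force $m(a)$ and $x(a)$ to converge to $(\theta-a)/2$. Then $B(a)$ has a positive limit. This excludes the case $c_1=a$, in which $B(a)=0$.

Finally, under a single price $p_{\MO}$ each type in $C$ charges $p^\star(c)$, $p_{\MO}$ or $p^W(c)$. This disagrees with the candidate almost everywhere on $(c_1,c_2)$. By the uniqueness in Theorem~\ref{thm:program}, a single price is not optimal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entry}]
Suppose that the cost is known. By Remark~\ref{rem:cut}, the one-type threshold for the price $p^\star(a)-\delta$ is $O(\delta^2)$. With that inventory at that price, the seller matches and $\MO$ sells nothing. Its utility before inventory costs is $(\alpha p+k)Q(p)+\beta\,\CS(p)$, whose derivative at $p^\star(a)$ is $-k-\alpha a-\beta Q(p^\star(a))<0$. So entry is profitable for small $\delta$.

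Now suppose that $F$ has a continuously differentiable density, and let $0<K<(\theta-a)/2$. Apply Lemma~\ref{lem:compare} with the sole-seller outcome first and any outcome with inventory $K$ second. Take $t=\theta-2K$ and $\lambda=fmB=fm^2(k+\alpha c+\beta m)$, where $m=x=(\theta-c)/2$. Then $g=0$. On $[a,t]$,
\[
0\ge\Delta u\ge2\log\Big(1-\frac K{\theta-c}\Big)\ge-\frac{4K}{\theta-c},
\]
while $\lambda$, $\lambda'$ and $pxf$ are all $O(\theta-c)$. So these types contribute a gain of $O(K)$. The remaining types have probability $O(K)$, and $V(p)-\kappa px$ is bounded. Boundedness also covers $K\ge(\theta-a)/2$. Thus there is a constant $L$ such that the gain before inventory costs is at most $LK$ for all $K$. Entry is unprofitable when $c_{\MO}>L$.
\end{proof}

\subsection{Consumer guarantee proofs}\label{app:consumers}

\begin{proof}[Proof of Proposition~\ref{prop:factor}]
Scale quantities so that $Q(a+\mu)=1$, and put $G(t)=Q(a+\mu+\mu t)$. Then
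\[
K_\mu=\max_{t\ge0}\big[G(t)-e^{-t}\big],\qquad q^\dagger_\mu=\max_{t\ge0}\Big[G(t)-\frac1{1+t}\Big].
\]
The lower bound follows from $e^{-t}\le1/(1+t)$. For the upper bound, let $t$ attain $K_\mu$, so that $0\le K_\mu\le1-e^{-t}$. Put $\ell=1/(r+1)$ and $\rho=1-\ell=r\ell$. Concavity of $G^{1/r}$ on $[0,t]$ gives $G(\ell t)\ge\phi(K_\mu)$, where
\[
\phi(z)=\big(\rho+\ell(e^{-t}+z)^{1/r}\big)^r.
\]
It suffices to show that $\phi(z)-1/(1+\ell t)\ge\ell z$ on $[0,1-e^{-t}]$. Since $r\ge1$, the function $\phi$ is concave, so we need only check the endpoints.

At $z=1-e^{-t}$ the claim is $t/(1+\ell t)\ge1-e^{-t}$. Since $\ell\le\frac12$, it follows from the case $\ell=\frac12$, which is the inequality $\tanh(t/2)\le t/2$.

At $z=0$, put $y=t/r$. The claim is $r\log(\rho+\ell e^{-y})+\log(1+\rho y)\ge0$. The left side vanishes at $y=0$, and its derivative is
\[
\frac{\rho}{1+\rho y}-\frac{\rho}{\rho e^y+\ell}\ge0.
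\]

For sharpness, take $Q(p)=(\theta-p)^r$ and let $\mu$ increase to $p^\star(a)-a$. Then $G(t)=(1-(1-\epsilon)t/r)_+^r$ with $\epsilon\to0$. At $\epsilon=0$ both objectives are negative for all $t>0$, so the maximizers tend to zero. Up to errors $O(\epsilon t^2+t^3)$, the objectives are $\epsilon t-t^2/(2r)$ and $\epsilon t-(r+1)t^2/(2r)$. Hence $K_\mu\sim r\epsilon^2/2$ and $q^\dagger_\mu\sim r\epsilon^2/(2(r+1))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:controls}]
Let $\Pi(c)=(p(c)-c)x(c)$. As in Lemma~\ref{lem:decay}, $\Pi$ is convex and Lipschitz with $\Pi'\le-\Pi/\mu$. Also $\Pi(a)\le\mu Q(a+\mu)$, since $a+\mu<p^\star(a)$. Let $p_2$ attain $K_\mu$ and put $c_2=p_2-\mu$. Then
\begin{equation}\label{eq:control}
\Pi(c_2)\le\mu Q(a+\mu)e^{-(c_2-a)/\mu}=\mu\,(Q(p_2)-K_\mu).
\end{equation}
The price $p_2$ may now be forbidden, so we use the nearest prices that are charged.

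Suppose that $K<K_\mu$. Then $Q(p_2)>K$. Every type with $p(c)\le p_2$ therefore sells a positive amount, and so has $c\le p(c)$. Type $c_2$ is one of these types. Let $\hat c\le p_2<\theta$ be their supremum. Let $(p_-,x_-)$ be a limit of pairs assigned to such types as they approach $\hat c$. Let $(p_+,x_+)$ be a limit of pairs assigned to types that decrease strictly to $\hat c$. Then
\[
\hat c\le p_-\le p_2\le p_+\le\hat c+\mu,\qquad(p_\pm-\hat c)x_\pm=\Pi(\hat c),\qquad x_\pm\ge Q(p_\pm)-K.
\]
Define the affine function $L(p)=x_-\,(1-(p-p_-)/\mu)$. We have $L(p_-)=x_-$. If $p_+>p_-$, then also
\[
x_+=x_-\Big(1-\frac{p_+-p_-}{p_+-\hat c}\Big)\le L(p_+).
\]
So $Q-K\le L$ at both $p_-$ and $p_+$. By convexity the same holds at $p_2$. Using the incentive constraints of type $c_2$,
\[
Q(p_2)-K\le L(p_2)=\frac{(p_--c_2)x_-}{\mu}\le\frac{\Pi(c_2)}{\mu}.
\]
With \eqref{eq:control}, this gives $K\ge K_\mu$, a contradiction.
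\end{proof}

\subsection{Proof for several sellers}\label{app:cournot}

\begin{proof}[Proof of Theorem~\ref{thm:cournot}]
\emph{Sufficiency.} Use the ladder \eqref{eq:ladder} with $\tau(a)=a+\mu$ and constant $h=1/(n\mu)$. If $\eta(a+\mu)\ge h$, use the empty ladder. The inventory is at most $K_{\mu,n}$. The function $R=Q-S$ is continuous and strictly decreasing. Where it is positive, its hazard rate is nondecreasing, and it is at least $h$ above $a+\mu$.

Fix the total $Y$ of the other sellers. While the price exceeds $c_i$, seller $i$ earns $\kappa(p-c_i)(R(p)-Y)$. This is log-concave in $p$, and $p$ is monotone in $x_i$. For larger $x_i$, the payoff is nonpositive and nonincreasing. So payoffs are continuous, and quasi-concave in the seller's own quantity. By the Debreu--Fan--Glicksberg theorem, a game with such payoffs and compact intervals as action sets has a pure equilibrium.

Consider a pure equilibrium with price $p>a+\mu$, so that $X=R(p)$. Seller $i$ can move the price to any $p'\in(a+\mu,p)$ by adding $D=R(p')-R(p)>0$ units. This is unprofitable, so $(p'-c_i)D\le(p-p')x_i$. Let $\bar c$ be the average type. Summing over $i$ gives
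\[
n(p'-\bar c)D\le(p-p')R(p)\le D/h,
\]
where the last step uses $R(p')\ge R(p)e^{h(p-p')}$. So $p'\le\bar c+\mu$, and letting $p'\to p$ gives the guarantee. Equilibria with $p\le a+\mu$ satisfy it trivially.

\emph{Necessity.} Suppose that a ladder $S$ with inventory $K<K_{\mu,n}$ guarantees markup $\mu$. Since $K_{\mu,n}>0$, we have $\eta(a+\mu)<1/(n\mu)$. So $(p-a)Q(p)^n$ increases on $[a,a+\mu]$. Let $p_2$ attain $K_{\mu,n}$, so that $Q(p_2)>K$. The function $R=(Q-S)_+$ is upper semicontinuous. For $c\in[a,p_2-\mu]$, define
\[
\Phi(c)=\max_p\,(p-c)R(p)^n\ge\mu\,(Q(p_2)-K)^n>0,
\]
and let $p(c)$ be a maximizer. No higher price has the same residual demand, so $P_S(R(p(c)))=p(c)$.

Give every seller type $c$. By the inequality of arithmetic and geometric means, the profile $x_i=R(p(c))/n$ maximizes $(P_S(X)-c)\prod_ix_i$. With the other quantities fixed at these positive values, this product is a positive multiple of seller $i$'s payoff. So the profile is an equilibrium, and the guarantee gives $p(c)\le c+\mu$.

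Now $\Phi$ is convex and Lipschitz, with $\Phi'=-R(p(c))^n\le-\Phi/\mu$ almost everywhere. Also $\Phi(a)\le\mu Q(a+\mu)^n$. Therefore
\[
\mu\,(Q(p_2)-K)^n\le\Phi(p_2-\mu)\le\mu\,Q(a+\mu)^ne^{-(p_2-a-\mu)/\mu}.
\]
Taking $n$th roots gives $K\ge K_{\mu,n}$, a contradiction.
\end{proof}

\end{document}
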